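# RECURSIVE CYCLE SPINNING ATTAINS THE ITERATED-LOGARITHM RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recursive cycle spinning denoises a signal by thresholding it in one shifted wavelet basis after another. Here, a version with windowed tree thresholding and a decreasing threshold is analyzed. The signal has length $N=2^J$, the noise is white and Gaussian with known variance $\sigma^2$, and the filter is any Daubechies filter with $p\ge2$ vanishing moments. With a bounded number of shifts and $O(N\log\log N)$ operations, the expected total squared error is $O(\sigma^2k\log(eN/k))$ on all signals with $k$ polynomial pieces of degree below $p$. It drops to $O(\sigma^2k\log\log(16N/k))$, for all jump sizes, when neighboring pieces have comparable lengths, and also for monotone step signals and convex piecewise linear signals. One estimator, told neither $k$ nor the class, thereby attains the minimax rate for $k\ge2$ on these two shape-constrained classes and on free-knot splines of every degree below $p$ and every smoothness. In contrast, any fixed average of thresholded estimates over shifts has error of order at least $\sigma^2k\log(N/k)$ on a staircase with long, high steps.

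## 1. INTRODUCTION

If the breakpoints of a signal with $k$ polynomial pieces are known, least squares estimates it with total squared error of order $k\sigma^2$. Donoho and Johnstone [7] showed that wavelet thresholding comes within logarithmic factors of this benchmark. One logarithm is built into the representation. A jump has a bounded number of parameters, but it produces about $\log N$ large coefficients, and each of them carries noise into the estimate.

Coifman and Donoho [5] proposed averaging the estimates from different shifts. Fletcher, Ramchandran and Goyal [9] argued that one should project onto the intersection of the retained subspaces instead, and introduced *recursive cycle spinning* for this purpose. Their theorems give convergence, and identify the limit when the noise is sufficiently small and no nonzero signal coefficient lies below the threshold. They do not bound the risk at a given noise level or the number of passes needed. The gain of 3–4 dB over averaging was observed in simulations. Related work includes wavelet footprints [8], which model the coefficients of a jump explicitly, and the variational analysis of cycle spinning in [14].

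General-purpose methods such as penalized least squares [1], trend filtering [12] and optimal regression trees [3] have risk bounds that charge at least $\log(eN/k)$ per piece. This cost is unavoidable in the worst case. However, Gao, Han and Zhang [11] found that the minimax cost per piece is only $\log\log(16N/k)$ for monotone step signals. Shen, Han and Han [16] found the same rate for convex piecewise linear signals and for splines with few knots. These faster rates were attained by least squares over the particular class. The algorithm of [11] has a cubic worst-case time bound, and efficient computation for smoother splines is left open in [16, Remark 2.6].

In this work, it is proven that one form of recursive cycle spinning attains all of these rates at once, in time $O(N\log\log N)$. The setting is white Gaussian noise of known variance and a Daubechies filter other than Haar. The main result is an oracle inequality for arbitrary signals, in which a breakpoint costs only an iterated logarithm unless it is part of a narrow spike. It is also proven that averaging cannot attain the faster rate.

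The recursion is that of [9] with three changes. The windowed thresholding has a tree structure, the threshold decreases geometrically, and only a fixed number of equally spaced shifts is used. The constants are not optimized, and no simulations are reported.

## 2. WAVELET DENOISING OF PIECEWISE POLYNOMIALS

### 2.1. Shifted Bases

Let $N=2^J$ and
$$y[n]=x[n]+d[n],\qquad 0\le n<N,$$
where the $d[n]$ are independent $\mathcal N(0,\sigma^2)$ variables. Norms are unnormalized Euclidean norms. Fix $p\ge2$. A *polynomial* signal always has degree less than $p$. The symbols $c,C$ denote positive constants depending only on $p$.

The Daubechies filters of length $L=2p$ are
$$H(z)=(1+z)^pQ(z),\qquad G(z)=z^{L-1}H(-1/z).$$
The following facts are standard [6]. The factor $Q$ has degree $p-1$ and has no zero at the origin or on the unit circle. Also $H(1)=\sqrt2$ and $H(z)H(1/z)+G(z)G(1/z)=2$. Let $\phi_j,\psi_j$ be the sequences with generating functions
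$$\Phi_j(z)=\prod_{i=0}^{j-1}H(z^{2^i}),\qquad \Psi_j(z)=\Phi_{j-1}(z)G(z^{2^{j-1}}),$$
and write $\phi_{j,t},\psi_{j,t}$ for their translates by $t$. These are supported in $[t,t+L2^j)$, called their *extent*. Each $\psi_j$ is orthogonal to polynomials.

The continuous wavelet $\psi$ is Hölder continuous with some exponent $\gamma\in(0,1]$. If $\varphi$ is the scaling function, then $\psi_j[n]=2^{-j/2}\int\psi(2^{-j}(n+t))\varphi(t)\,dt$. Hence
$$|\psi_j[n]|\le C2^{-j/2},\qquad |\psi_j[n]-\psi_j[n']|\le C2^{-j/2}\big(2^{-j}|n-n'|\big)^\gamma. \tag{1}$$

The orthonormal basis with shift $s$ consists of a constant vector and the $N$-periodizations of $\psi_{j,t}$, for $1\le j\le J$ and $t\equiv s \pmod{2^j}$. Positions and distances are taken modulo $N$. The index $I=(j,t)$ is a *node* at *level* $j$, and $u_I$ is the corresponding coefficient of $u$. The children of $(j,t)$ are $(j-1,t)$ and $(j-1,t+2^{j-1})$. A *tree* is a set of nodes closed under taking parents. For a set $F$ of nodes, $\Pi_F$ is the projection onto their span.

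### 2.2. Signal Model

Let $f$ be piecewise polynomial, with $k$ consecutive pieces of lengths $n_1,\dots,n_k$. For each piece $E$, fix a polynomial $P_E$ that agrees with $f$ on $E$.

A *spike* is a triple $(E,E',j)$ with the following properties:

- a) $E$ and $E'$ are pieces of length at least $2^j$, and $E'$ follows $E$ after a gap of fewer than $2^j$ samples;
- b) $f-P_E$ has more energy on the gap than on the first $2^j$ samples of $E'$.

Thus, viewed at scale $2^j$, the signal leaves $P_E$ and then nearly returns to it. Let $h$ be the number of spikes. In a spike, $E$ and $j$ determine $E'$, and the piece after $E$ is shorter than $2^j$. Therefore
$$h\le k+\sum_{i<k}\log_2^+\frac{n_i}{n_{i+1}}\le k+k\log_2\frac Nk. \tag{2}$$

The following consequence of the equivalence of norms on polynomials is used repeatedly.

**(P)** A polynomial with norm $M$ on $n\ge p$ consecutive integers is at most $CMn^{-1/2}$ in magnitude within any fixed multiple of $n$ from them. The constant depends on that multiple.

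## 3. RECURSION WITH A DECREASING THRESHOLD

### 3.1. Motivating Example

Consider one large jump. Thresholding leaves noise on a chain of about $\log N$ coefficients around it. If the spans of these chains in different bases meet at angles bounded away from zero, then about $\log\log N$ passes should remove that noise.

Two difficulties remain. First, a threshold $T$ erases energy of order $T^2$ from a jump of moderate size, so the usual choice $T^2=2\sigma^2\log N$ is too expensive. If the retained nodes must form a tree, false detections can start at only about $\log N$ places, and $T^2$ of order $\sigma^2\log\log N$ suffices. Second, every pass erodes the jump again. A decreasing threshold makes these losses summable.

### 3.2. Windowed Tree Thresholding

The rule combines the windows of [9], in the energy form of [2], with optimal tree pruning as in dyadic CART (see [3]).

The *window* $W(I)$ of $I=(j,t)$ consists of the nodes $(j',t')$ of the same basis with $j\le j'\le j+2$ and $|t'-t|\le4L2^j$. There is a constant $w$ such that each window has at most $w$ nodes and each node lies in at most $w$ windows. Define the seminorms
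$$\|u\|_F^2=\sum_{I\in F}\sum_{I'\in W(I)}u_{I'}^2,\qquad\text{so that}\quad \|\Pi_Fu\|\le\|u\|_F\le\sqrt w\,\|u\|.$$

Let $\mathcal B$ be the tree of nodes with $|t|\le8L2^j$. These nodes are always kept, because periodization creates a jump at zero. The operator $D_{s,T}$ works in the basis with shift $s$. It finds the smallest tree $\mathcal T\supset\mathcal B$ that maximizes
$$\|u\|_{\mathcal T}^2-T^2|\mathcal T|,$$
and it keeps only the mean of $u$ and the coefficients in $\mathcal T$. The objective is additive over nodes, so bottom-up pruning computes $D_{s,T}(u)$ in $O(N)$ operations.

For any tree $\mathcal V\supset\mathcal B$, comparison with $\mathcal T\cap\mathcal V$ and $\mathcal T\cup\mathcal V$ gives
$$\|u\|_{\mathcal T\setminus\mathcal V}\ge T|\mathcal T\setminus\mathcal V|^{1/2},\qquad \|u\|_{\mathcal V\setminus\mathcal T}\le T|\mathcal V\setminus\mathcal T|^{1/2}. \tag{3}$$

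### 3.3. The Algorithm

Fix an odd integer $q$, constants $\rho\in(0,1)$ and $A>0$, and a parameter $m\ge1$. Starting from $\hat x_0=y$, set
$$\hat x_{\ell+1}=D_{s_\ell,T_\ell}(\hat x_\ell),\qquad s_\ell=\lfloor \ell N/q\rfloor \bmod N,\qquad T_\ell=A\sigma\sqrt m\,\rho^{2\ell}. \tag{4}$$
At most $q$ bases occur. The tree is recomputed from the current iterate at every pass.

The parameter $m$ can be chosen by sample splitting. Draw an independent copy $d'$ of the noise and put $y^\pm=y\pm d'$. Fix $C_0$ with $\rho^{C_0}\le e^{-2}$. For each power of two $m$ with $1\le m\le2\log(e+\log eN)$, run $\lceil C_0m\rceil$ passes of (4) on $y^+$, with $\sqrt2\sigma$ in place of $\sigma$. Call the result $\hat x^{(m)}$. The *tuned estimate* $\hat x$ is the candidate that minimizes $\|y^--\hat x^{(m)}\|^2+\sigma^2m$. It takes $O(N\log\log N)$ operations in total.

## 4. RISK ANALYSIS

**Theorem 1** *For each $p\ge2$ there are $q,\rho,A,C$, depending only on $p$, with the following property. For all $N=2^J$, $x\in\mathbb R^N$ and $m\ge1$, the iterates (4) converge. For every $1\le\ell\le\infty$ and every piecewise polynomial $f$ with $k$ pieces and $h$ spikes,*
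$$\mathbb E\|\hat x_\ell-x\|^2\le C\Big[\|x-f\|^2+\sigma^2m(k+h)+\sigma^2(e^{-m}+m\rho^\ell)\,k\log\frac{eN}k\Big].$$

Nothing is assumed about the sizes of the jumps or the lengths of the pieces. The last term contains the usual logarithmic cost of wavelet denoising. Its part that depends on $\ell$ decays geometrically, at a rate independent of $N$ and of the signal. The proof is given in Section 5.

**Theorem 2** *With the constants of Theorem 1, the tuned estimate satisfies, for every $x$,*
$$\mathbb E\|\hat x-x\|^2\le C\inf_f\Big[\|x-f\|^2+\sigma^2(k+h)\log\Big(e+\frac k{k+h}\log\frac{eN}k\Big)\Big].$$

*Proof.* Condition on $y^+$, which is independent of $y^-$. Let $\hat m$ be the selected value, fix a candidate $m$, and put $e_m=\|\hat x^{(m)}-x\|$. Let $\xi_{m'}$ be the component of $y^--x$ along $\hat x^{(m')}-\hat x^{(m)}$. It is a centered Gaussian variable of variance at most $2\sigma^2$. The selection rule gives
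$$e_{\hat m}^2\le e_m^2+2|\xi_{\hat m}|(e_{\hat m}+e_m)+\sigma^2(m-\hat m).$$
The middle term is at most $4\xi_{\hat m}^2+(e_{\hat m}^2+e_m^2)/2$. Therefore
$$e_{\hat m}^2\le3e_m^2+2\sigma^2m+2\sum_{m'}(4\xi_{m'}^2-\sigma^2m')_+ .$$
The sum has expectation at most $C\sigma^2$. Now let $\mu=\log\big(e+\frac k{k+h}\log\frac{eN}k\big)$ and apply Theorem 1 to the candidate $m\in[\mu,2\mu)$. ∎

For comparison with known lower bounds, let $\mathrm{Spl}(r,\nu,k)$ be the class of sampled splines of degree $r$ with at most $k$ pieces, breakpoints at sample points, and $\nu$ continuous derivatives. Here $-1\le\nu<r$, and $\nu=-1$ allows jumps. Put $k_0=\lfloor(r+1)/(r-\nu)\rfloor+1$.

For $2\le k\le N$ and large $N$, every estimator has worst-case risk at least $c\sigma^2k\log\log(16N/k)$ on each of the following classes:

- nondecreasing step signals with at most $k$ pieces [11, Theorem 2.2];
- convex piecewise linear signals with at most $k$ pieces [16, Proposition 3.2];
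- $\mathrm{Spl}(r,\nu,k)$ with $k\le k_0$ [16, Proposition 2.2].

For $k>k_0$, the last proposition gives the lower bound $c\sigma^2k\log(eN/k)$.

**Theorem 3** *If $x$ has at most $k\le N$ polynomial pieces, the tuned estimate has risk at most $C\sigma^2k\log(eN/k)$. Its risk is at most $C\sigma^2k\log\log(16N/k)$ in each of the following cases:*

- a) *The lengths of neighboring pieces differ by at most a fixed factor, on which $C$ then also depends.*
- b) *$x[n]=P(n)+\sum_{i<k}\mu_i(n-\tau_i)_+^r$, where $P$ is a polynomial, $0\le r<p$, and all $\mu_i$ have the same sign.*
- c) *$x\in\mathrm{Spl}(r,\nu,k)$, with $r<p$ and $k\le k_0$.*

Case b) includes monotone step signals ($r=0$) and convex piecewise linear signals ($r=1$). The same estimator therefore matches every lower bound above for degrees below $p$. No optimality is claimed in case a).

*Proof.* The first claim and case a) follow from Theorem 2 and (2). In case b), $|x-P_E|$ is nondecreasing to the right of any piece $E$, so $h=0$.

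In case c), consider pieces $E,E'$ separated by $R\ge1$ samples. Then $k\ge3$, which forces $r-\nu\le r$. Rescale the interval between the first and last intervening breakpoints to $[0,1]$, with variable $\theta$. List these breakpoints as $\tau_1,\tau_2,\dots$, each repeated $r-\nu$ times. The list has at most $r+1$ entries. On the gap and on $E'$, Newton's formula gives
$$x-P_E=\sum_i\beta_i\,[\tau_1,\dots,\tau_i](\theta-\tau)_+^r,$$
where the divided differences act on $\tau$. They have order at most $r$, so they are bounded for $\theta\in[0,1]$.

On $E'$, the $i$th divided difference is a polynomial of degree $r-i+1$, with bounded coefficients and leading coefficient $\pm\binom r{i-1}$. This triangular structure gives $\sum|\beta_i|\le C\max_{[0,1]}|P_{E'}-P_E|$. By (P), for $2^j>\max(R,p)$ the energy on the gap is at most $CR2^{-j}$ times the energy on the first $2^j$ samples of $E'$. A spike therefore requires $R<2^j\le CR$. Since $k\le p+1$, it follows that $h\le C$. ∎

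## 5. CONVERGENCE ANALYSIS

This section proves Theorem 1. The error is split into a part carried by chains of nodes around the breakpoints, and a remainder. The first part decays geometrically whichever nodes are retained. The remainder grows only by summable amounts.

### 5.1. Chains

Fix $f$ and extend it periodically. A *knot* is the first index of a piece, so all multiples of $N$ are knots. In each basis, let $\mathcal S$ be the set of nodes $(j,t)$ with a knot within distance $8L2^j$ of $t$. Then $\mathcal S$ is a tree containing $\mathcal B$, and $\|f\|_F=0$ whenever $F$ is disjoint from $\mathcal S$.

Let $\Lambda\ge100L$ be a large constant, fixed in Lemmas 3 and 4. For a run $\Gamma$ of consecutive knots, let $\Delta_\Gamma$ be its distance to the other knots. Its *range* is the set of levels $j$ with
$$\Lambda\max(1,\operatorname{diam}\Gamma)\le2^j\le\Delta_\Gamma/\Lambda .$$
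A run with nonempty range is a *cluster*. Since $\operatorname{diam}\Gamma<\Delta_\Gamma$, any two clusters are nested or disjoint. There are thus fewer than $2k$ clusters modulo $N$.

The *chain* $\mathcal K_\Gamma\subset\mathcal S$ consists of the nodes $(j,t)$ with $j$ in the range of $\Gamma$ and $\operatorname{dist}(t,\Gamma)\le8L2^j$. It has at most $16L+2$ nodes per level. Their extents lie in the set $U_\Gamma$ of points within $\Delta_\Gamma/10$ of $\Gamma$.

Two distinct clusters with $j$ in both ranges are disjoint, and their sets $U_\Gamma$ are more than $\Lambda2^j/2$ apart. In particular, the chains are disjoint. Let $\mathcal K$ be their union.

**Lemma 1** *In every basis, $|\mathcal S|\le Ck\log(eN/k)$ and $|\mathcal S\setminus\mathcal K|\le Ck$.*

*Proof.* Level $j$ contains at most $\min(Ck,N2^{-j})$ nodes of $\mathcal S$. This proves the first bound. It also shows that the levels with $2^j<\Lambda$ or $2^j>N/(10\Lambda)$ contribute at most $Ck$ nodes.

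For any other $(j,t)\in\mathcal S$, choose a knot within $8L2^j$ of $t$, and let $\Gamma$ be the run of knots within $2\Lambda2^j$ of that knot. If $\operatorname{diam}\Gamma\le2^j/\Lambda$, then $(j,t)\in\mathcal K_\Gamma$. Otherwise, the pieces between the knots of $\Gamma$ have lengths $n_i\le4\Lambda2^j$ whose sum exceeds $2^j/\Lambda$. Charge $\Lambda n_i2^{-j}$ to each of these pieces, for a total of at least one. A piece is charged by at most $C$ nodes per level, and only when $2^j\ge n_i/(4\Lambda)$. Its total charge is therefore at most $C$. ∎

### 5.2. The Signal on a Chain

The next lemma shows that a breakpoint cannot be invisible at three consecutive levels. For a polynomial $P$ and an integer $\kappa$, let $M_j$ be the norm of $P$ on $[\kappa,\kappa+2^j)$.

**Lemma 2** *For all $s$ and all $j\ge1$, with inner products taken on $\mathbb Z$,*
$$\sum_{j'=j}^{j+2}\ \sum_{t\equiv s\ (\mathrm{mod}\ 2^{j'})}\big\langle P1_{[\kappa,\infty)},\psi_{j',t}\big\rangle^2\ge cM_j^2 .$$

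*Proof.* Translate so that $s=0$. Put $i_0=\lceil\kappa/2^{j-1}\rceil$ and
$$v_i=\langle P1_{[\kappa,\infty)},\phi_{j-1,2^{j-1}i}\rangle,\qquad \tilde P(i)=\langle P,\phi_{j-1,2^{j-1}i}\rangle .$$
Then $v_i=0$ for $i\le i_0-L$, and $v_i$ equals the polynomial $\tilde P(i)$ for $i\ge i_0$. The sum in the lemma is the detail energy of a three-stage transform of $v$.

Suppose that all these details vanish, for any sequence $v$ of this form. Then $v(z)=\Phi_3(z)v'(z^8)$, where $v'$ is also zero far to the left and polynomial far to the right. Hence
$$(1-z)^pv(z)=Q(z)Q(z^2)Q(z^4)\cdot(1-z^8)^pv'(z^8),$$
and both $(1-z)^pv(z)$ and $(1-z^8)^pv'(z^8)$ are Laurent polynomials. The extreme exponents on the left differ by at most $3p-2$. Unless the right side is zero, its extreme exponents differ by at least $7(p-1)>3p-2$. Thus $(1-z)^pv(z)=0$, and so $v=0$.

Sequences of this form make up a space of fixed finite dimension, and only $i_0\bmod8$ matters. The norm of the details is therefore at least $c$ times the coefficient norm of $\tilde P(i_0+\cdot)$.

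Finally, let $\hat P(\theta)=P(2^{j-1}(i_0+\theta))$. Taylor's formula gives
$$\tilde P(i_0+\cdot)=2^{(j-1)/2}\sum_{r<p}\frac{\mu_r}{r!}\hat P^{(r)},\qquad \mu_r=2^{-(j-1)/2}\sum_n(2^{1-j}n)^r\phi_{j-1}[n].$$
Here $\mu_0=1$, and $|\mu_r|\le C$ by Cauchy–Schwarz. The triangular operator in this formula thus has a uniformly bounded inverse. Since $M_j$ is at most $C2^{j/2}$ times the coefficient norm of $\hat P$, the lemma follows. ∎

The proof also shows that $P\mapsto\tilde P$ is a bijection. By perfect reconstruction, polynomial scaling coefficients therefore synthesize a polynomial signal.

**Lemma 3** *If $\Lambda$ is large enough, then for every basis and every $\Theta>0$ there is a tree $\mathcal U$, with $\mathcal B\subset\mathcal U\subset\mathcal S$, such that*

- a) *$\sum_{I\notin\mathcal U}f_I^2\le C\Theta^2(k+h)$;*
- b) *all but $C(k+h)$ nodes $I\in\mathcal U\setminus\mathcal B$ satisfy $\|f\|_{\{I\}}\ge c\Theta$.*

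*Proof.* Call $I=(j,t)$ *active* if its extent contains a knot. Inactive nodes have $f_I=0$. Let $o(I)$ be the Euclidean distance from $f$ to the polynomials on $[t-L2^j,t+2L2^j)$, so that $|f_I|\le o(I)$. Let $\mathcal U$ consist of $\mathcal B$ and the active nodes with $o(I)\ge\Theta$. The intervals involved are nested along the tree, so $\mathcal U$ is a tree.

Consider an active node $I\in\mathcal K_\Gamma\setminus\mathcal B$. Its extent meets $\Gamma$, and $\Gamma$ contains no multiple of $N$. Let $\kappa'\le\kappa$ be the extreme knots of $\Gamma$, and let $E,E'$ be the pieces on either side. Both have length at least $\Lambda2^j$. On these pieces and the gap between them,
$$f=P_E+P1_{[\kappa,\infty)}+\beta,\qquad P=P_{E'}-P_E,$$
where $\beta$ is supported on $[\kappa',\kappa)$. Call $I$ *regular* if $\|\beta\|\le M_j$. Otherwise $(E,E',j)$ is a spike. By Lemma 1, all but $C(k+h)$ active nodes outside $\mathcal B$ are regular.

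For a regular node,
$$cM_j\le o(I)\le CM_j,\qquad \|f\|_{\{I\}}\ge cM_j. \tag{5}$$
The upper bound on $o(I)$ follows from (P), with $P_E$ as the approximant. For the lower bound, the interval defining $o(I)$ contains $[\kappa'-2^j,\kappa+2^j)$. The best approximant is within $o(I)$ of $P_E$ on the first $2^j$ of these samples. By (P), it is within $Co(I)$ of $P_E$ on the last $2^j$, where it is also within $o(I)$ of $P_{E'}$.

For the last bound in (5), $W(I)$ contains every node that contributes in Lemma 2. By (1), the contribution of $\beta$ has norm at most $C\Lambda^{-1/2}\|\beta\|$, with $C$ independent of $\Lambda$. It is absorbed when $\Lambda$ is large.

Claim b) follows from (5). For a), each node outside $\mathcal U$ contributes at most $\Theta^2$, which accounts for the nodes that are not regular. Regular nodes outside $\mathcal U$ have $M_j\le C\Theta$. By (P), $M_j\le C2^{(j-j')/2}M_{j'}$ for $j\le j'$ in the range. These nodes therefore contribute at most $C\Theta^2$ per chain. ∎

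### 5.3. The Noise on a Chain

The next lemma is the uniform bound on angles. Odd denominators are used for the same reason as in the one-third trick for dyadic grids [15] and in the oversampling of wavelet frames [4]. Modulo $2^j$, the shifts $s_0,\dots,s_{q-1}$ are a permutation of the numbers $\lfloor 2^ji/q\rfloor$, $0\le i<q$. Every position is thus within $2^j/q$ of a level-$j$ node of one of the bases.

**Lemma 4** *Let $q$ be odd, and let $q$ and $\Lambda$ be large enough. Fix a cluster $\Gamma$, and let $\Pi^\ell$ be the projection onto the span of its chain in the basis with shift $s_\ell$. If $v$ lies in one of these spans, then*
$$\|v\|^2\le C\sum_{\ell=0}^{q-1}\|v-\Pi^\ell v\|^2 .$$

*Proof.* All constants in this proof are independent of $q$ and $\Lambda$.

First, let $z_0$ be a common zero of all the $\Psi_r$, $r\ge1$. Since $H$ and $G$ have no common zero, induction gives $G(z_0^{2^i})=0$ for every $i\ge0$. Now $G$ has finitely many zeros and $G(0)\ne0$. Hence $|z_0|=1$, and so $z_0=1$. The greatest common divisor of the $\Psi_r$ divides $G$, and it therefore divides $(1-z)^p$. For some $r_0$, it follows that
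$$(1-z)^p\ \text{ lies in the ideal generated by }\Psi_1,\dots,\Psi_{r_0}. \tag{6}$$

Translate so that $0\in\Gamma$, and let $s$ be the shift of the basis containing $v$. In any basis, chain wavelets of level $j$ are supported in $|n|\le10L2^j$. Let $j^+$ be the top of the range. For $0\le j\le j^+$, put
$$Z_j=[B2^j,4B2^j),\qquad Z_j^*=[B2^{j-1},5B2^j),$$
where the integer $B$ is fixed below. For large $\Lambda$, all these intervals lie within $N/2$ of zero, so periodization plays no role.

Consider the coefficients $v_i=\langle v,\phi_{j,s+2^ji}\rangle$ whose extents meet $Z_j$. Use (6) and the identity $\Psi_{j+r}(z)=\Phi_j(z)\Psi_r(z^{2^j})$. They express the $p$th differences of the $v_i$ as fixed combinations of the numbers
$$\langle v,\psi_{j+r,t}\rangle,\qquad 1\le r\le r_0,\quad t\equiv s\ (\mathrm{mod}\ 2^j),\quad \operatorname{dist}(t,Z_j)\le C_12^j,$$
where $C_1$ is independent of $B$. Let $\epsilon_j^2$ be the sum of their squares. Fix $B>20L2^{r_0}$ so large that these test wavelets, and their translates by up to $2^{j+r_0}$, are supported in $Z_j^*$.

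Chain wavelets of level at most $j$ vanish on $Z_j$. Hence $v=\sum_iv_i\phi_{j,s+2^ji}$ there. The sequence $(v_i)$ has bounded length, so it is within $C\epsilon_j$ of a polynomial sequence. Consequently, some polynomial $P_j$ satisfies $\|v-P_j\|_{\ell^2(Z_j)}\le C\epsilon_j$. One may take $P_{j^+}=0$.

The difference $P_i-P_{i+1}$ has norm at most $C(\epsilon_i+\epsilon_{i+1})$ on $Z_i\cap Z_{i+1}$. By (P) and telescoping,
$$\|v\|_{\ell^2(Z_j)}\le C\sum_{i=j}^{j^+}2^{(j-i)/2}\epsilon_i .$$
Young's inequality now gives $\sum_{n\ge B}v[n]^2\le C\sum_j\epsilon_j^2$.

Move each test wavelet by at most $2^{j+r}/q$ to a node of one of the $q$ bases. By (1), the change has norm at most $Cq^{-\gamma}$, and it is supported in $Z_j^*$. The new wavelet is not in the chain of $\Gamma$, because $B/2>10L2^{r_0}$. Each node is used at most $C$ times, and the $Z_j^*$ have bounded overlap. Therefore
$$\sum_{n\ge B}v[n]^2\le C\sum_{\ell<q}\|v-\Pi^\ell v\|^2+Cq^{-2\gamma}\|v\|^2 .$$

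The same argument with reflected intervals treats $n\le-B$. Finally, all chain levels have $2^j\ge\Lambda$. By (1) and Cauchy–Schwarz, $\sum_{|n|<B}v[n]^2\le C\Lambda^{-1}\|v\|^2$. For large $q$ and $\Lambda$, the multiples of $\|v\|^2$ are absorbed on the left. ∎

The constants $q$ and $\Lambda$ are now fixed. A decrease in energy is not yet enough, since the remaining noise could concentrate on a few nodes and cross the threshold. The next lemma excludes this. Its proof uses the technique of almost diagonal matrices [10, 13].

**Lemma 5** *There is $\rho\in(0,1)$ with the following property. For each cluster, let $a_1^\Gamma$ lie in the span of its chain in basis $s_0$, with coefficients at most $\alpha$ in magnitude. For $\ell\ge1$, let $a_{\ell+1}^\Gamma$ be the projection of $a_\ell^\Gamma$ onto the span of an arbitrary subset of its chain in basis $s_\ell$. Put $a_\ell=\sum_\Gamma a_\ell^\Gamma$. Then:*

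- a) *The coefficients of $a_\ell$ in basis $s_{\ell-1}$ are at most $C\alpha\rho^{3\ell}$ in magnitude.*
- b) *In basis $s_\ell$, one has $a_\ell=a'+a''$, with $|a'_I|\le C\alpha\rho^{3\ell}$ for all $I$ and $\|a''\|\le C\alpha\rho^{3\ell}\sqrt k$. Moreover, $a'_I=(a_\ell^\Gamma)_I$ for $I\in\mathcal K_\Gamma$.*

*Proof.* Let $X_{II'}$ be the inner product of wavelets at levels $j,j'$ in two bases. It vanishes unless their extents meet. By (1) and the zero mean of the finer wavelet,
$$|X_{II'}|\le C2^{-(1/2+\gamma)|j-j'|}. \tag{7}$$

a) Fix the subsets, so that the evolution is linear. Let $v$ lie in a chain span, and let $v_1,\dots,v_q$ be its next $q$ images. Each of the $q$ chain spans contains one of these images. By Pythagoras and Cauchy–Schwarz,
$$\|v-v_i\|^2\le q(\|v\|^2-\|v_q\|^2).$$
Lemma 4 then gives $\|v_q\|\le\theta\|v\|$ for a constant $\theta\in(0,1)$. The matrix taking the coefficients of $a_1^\Gamma$ to those of $a_\ell^\Gamma$ therefore has entries at most $C\theta^{\ell/q}$.

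A chain has boundedly many nodes per level. By (7), the row sums of $|X_{II'}|2^{|j-j'|/4}$ within a chain are at most some $C_2\ge1$. The same entries are thus also at most $C_2^\ell2^{-|j-j'|/4}$. Take the geometric mean of the two bounds, with a small weight $\eta>0$ on the second. This gives $C\rho^{3\ell}2^{-\eta|j-j'|/4}$, where $\rho^3=\theta^{(1-\eta)/q}C_2^\eta<1$. Summing a row proves a).

b) For $I=(j,t)$, at most one cluster has $j$ in its range and has $U_\Gamma$ meeting the extent of $I$. Put $a'_I=(a_\ell^\Gamma)_I$ for that cluster, and $a'_I=0$ if there is none. The bound on $a'_I$ follows from a) and (7).

For a chain node $I'$, let $e(I')$ be the distance from its level to the complement of the range. Every $I'$ contributing to $a''_I$ has $|j-j'|\ge e(I')$. Hence
$$|a''_I|\le C\alpha\rho^{3\ell}\sum_{I'\in\mathcal K}\big(2^{\gamma|j-j'|/2}|X_{II'}|\big)\,2^{-\gamma e(I')/2}.$$
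An extent meets at most $C$ extents at a coarser level, and at most $C2^{|j-j'|}$ at a finer level. By (7) and Schur's test, the $(j,j')$ block of the matrix in parentheses has norm at most $C2^{-\gamma|j-j'|/2}$. The whole matrix thus has bounded norm. Since $\sum_{I'}2^{-\gamma e(I')}\le Ck$, claim b) follows. ∎

### 5.4. One Pass

Hard thresholding is discontinuous. Nevertheless, one pass enlarges the remainder only by a factor close to one, apart from additive terms.

**Lemma 6** *There is $\delta_0\in(0,1/2]$ such that the following holds for $0<\delta\le\delta_0$. Let $u=f+a+b$, where $a$ has mean zero and*
$$\|a\|_F\le\delta T|F|^{1/2}+\zeta\quad\text{whenever }F\cup\mathcal S\text{ is a tree}. \tag{8}$$
*If $\mathcal T$ is the selected tree, then $D_{s,T}(u)=f+\Pi_{\mathcal T\cap\mathcal K}a+b'$, with*
$$\|b'\|\le(1+C\delta)\|b\|+C\zeta+C(T/\delta)\sqrt{k+h}.$$

*Proof.* Let $F_1=\mathcal T\setminus\mathcal S$. Since $\|f\|_{F_1}=0$, (3) and (8) give $(1-\delta)T|F_1|^{1/2}\le\zeta+C\|b\|$. Thus
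$$\|\Pi_{F_1}a\|\le C\delta\|b\|+2\zeta. \tag{9}$$

Take $\mathcal U$ from Lemma 3 with $\Theta=T/\delta$, and let $F_2=\mathcal U\setminus\mathcal T$. This set avoids $\mathcal B$. By Lemma 3 b), (3) and (8),
$$\frac{cT}\delta\big(|F_2|^{1/2}-C\sqrt{k+h}\big)\le\|f\|_{F_2}\le2T|F_2|^{1/2}+\zeta+C\|b\| .$$
For $\delta\le c/4$, this gives $T|F_2|^{1/2}\le C\delta(\|b\|+\zeta)+CT\sqrt{k+h}$. Using (3) and (8) once more,
$$\|\Pi_{F_2}(u-a)\|\le C\delta\|b\|+C\zeta+CT\sqrt{k+h}. \tag{10}$$

Write $\bar b$ for the constant component of $b$. Since $f=(u-a)-b$,
$$b'=\big(\bar b+\Pi_{\mathcal T\cup F_2}b\big)+\Pi_{F_1}a-\Pi_{F_2}(u-a)+\Pi_{\mathcal T\cap(\mathcal S\setminus\mathcal K)}a-\Pi_{(\mathcal T\cup\mathcal U)^c}f .$$
The first term has norm at most $\|b\|$. The next two are bounded by (9) and (10). The fourth is at most $CT\sqrt k+\zeta$, by Lemma 1 and (8). The last is bounded by Lemma 3 a). ∎

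### 5.5. Proof of Theorem 1

Take $\rho$ from Lemma 5. By (3), $\|\hat x_{\ell+1}-\hat x_\ell\|\le T_\ell\sqrt N$. This is summable, so the iterates converge.

Probability is needed only for the first pass. Put $\alpha=A_0\sigma\sqrt m$, with $A_0$ fixed below. In basis $s_0$, define
$$\zeta^2=\max_F\big(\|d\|_F^2-\alpha^2|F|\big),$$
where $F$ runs over the sets, including the empty set, for which $F\cup\mathcal S$ is a tree.

The quantity maximized is additive over the connected components of $F$. These have distinct top nodes, each of which lies in $\mathcal S$ or is a child of a node of $\mathcal S$. There are at most $4^n$ connected sets of size $n$ with a given top node. For such a set, $\|d\|_F^2$ is bounded by $w\sigma^2$ times a chi-squared variable with at most $wn$ degrees of freedom. Hence, for a large constant $A_0$,
$$\mathbb E\big(\|d\|_F^2-\alpha^2n\big)_+\le4w\sigma^2\,2^{wn/2}e^{-A_0^2mn/(4w)}\le4w\sigma^2\,8^{-n}e^{-m}.$$
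Summing over sizes and top nodes gives
$$\mathbb E\zeta^2\le C\sigma^2e^{-m}|\mathcal S| . \tag{11}$$

Put $\delta_\ell=\delta_0\rho^\ell$, so that $\delta_\ell T_\ell=(\delta_0A/A_0)\,\alpha\rho^{3\ell}$. For large $A$, Lemma 6 applies to the first pass with $a=d-\bar d$ and $b=x-f+\bar d$.

Let $F$ be the set of retained chain nodes with $d_I^2>2\alpha^2$. Then
$$\|\Pi_Fd\|^2\le\alpha^2|F|+\zeta^2\le\tfrac12\|\Pi_Fd\|^2+\zeta^2,$$
so $\|\Pi_Fd\|^2\le2\zeta^2$. Move these coefficients into the remainder. This gives $\hat x_1=f+a_1+b_1$, where $a_1$ is carried by the chains, its coefficients are at most $\sqrt2\alpha$ in magnitude, and
$$\|b_1\|\le C\big(\|x-f\|+\|\bar d\|+\zeta+\sigma\sqrt{m(k+h)}\big).$$

Let $a_1^\Gamma$ be the part of $a_1$ on $\mathcal K_\Gamma$. For $\ell\ge1$, let $\mathcal T_\ell$ be the tree selected from $\hat x_\ell$, and define
$$a_{\ell+1}^\Gamma=\Pi_{\mathcal T_\ell\cap\mathcal K_\Gamma}a_\ell^\Gamma,\qquad b_\ell=\hat x_\ell-f-a_\ell .$$
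These subsets depend on the noise, but Lemma 5 holds for all subsets. It gives, for every $F$,
$$\|a_\ell\|_F\le C\alpha\rho^{3\ell}\big(|F|^{1/2}+\sqrt k\big),$$
with $C$ independent of $A$. For large $A$, (8) therefore holds with $\delta_\ell$ and $T_\ell$, and with $C\alpha\rho^{3\ell}\sqrt k$ in place of $\zeta$. Also,
$$\Pi_{\mathcal T_\ell\cap\mathcal K}a_\ell-a_{\ell+1}=\Pi_{\mathcal T_\ell\cap\mathcal K}a''.$$
Lemmas 5 and 6 now yield
$$\|b_{\ell+1}\|\le(1+C\rho^\ell)\|b_\ell\|+C\rho^\ell\sigma\sqrt{m(k+h)} .$$

Since $\sum\rho^\ell<\infty$, it follows that $\sup_\ell\|b_\ell\|\le C\|b_1\|+C\sigma\sqrt{m(k+h)}$. Lemmas 1 and 5 give $\|a_\ell\|^2\le C\sigma^2m\rho^{6\ell}k\log(eN/k)$. Both bounds hold for every noise realization and pass to the limit. Finally, $\hat x_\ell-x=(f-x)+a_\ell+b_\ell$. Squaring, taking expectations, and using (11) and $\mathbb E\|\bar d\|^2=\sigma^2$ proves the theorem. ∎

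## 6. COMPARISON WITH AVERAGING

It remains to show that the gain comes from the recursion and not just from the thresholding rule. Consider the average
$$x_{\rm av}=\sum_{s=0}^{N-1}\pi_sD_s(y),$$
with any fixed probability weights $\pi_s$. Call $D_s$ a *magnitude rule* if it keeps the mean and keeps or zeroes each coefficient in basis $s$, subject to two conditions. The retained set depends only on the magnitudes of the coefficients in that basis. Every coefficient above some fixed finite level is retained. Hard, block and windowed thresholding with fixed thresholds are magnitude rules, and so is $D_{s,T}$.

**Theorem 4** *Let $k\ge2$, let $N/k$ exceed a large constant, and let $x[n]=\lambda\lfloor kn/N\rfloor$. For any weights and any magnitude rules,*
$$\liminf_{\lambda\to\infty}\mathbb E\|x_{\rm av}-x\|^2\ge c\sigma^2k\log(N/k).$$
*If instead each $D_s$ is ordinary hard or soft thresholding at fixed levels at most $\sigma\sqrt{2\log N}$, and $k\le\sqrt N$, the same lower bound holds for every $\lambda\ge\sigma$.*

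By Theorem 3, the recursion has risk at most $C\sigma^2k\log\log(16N/k)$ on these signals, for every $\lambda$.

*Proof.* Put $R_s=\sigma^{-2}\mathbb E[(D_s(y)-x)d^{\mathsf T}]$ and $R=\sum_s\pi_sR_s$. For the projection $\Pi$ onto any nonzero subspace $V$, Bessel's inequality and Cauchy–Schwarz give
$$\mathbb E\|x_{\rm av}-x\|^2\ge\sigma^2\operatorname{tr}(R^{\mathsf T}R)\ge\sigma^2\frac{(\operatorname{tr}\Pi R)^2}{\dim V}. \tag{12}$$

Express $R_s$ in basis $s$, first for a magnitude rule. If $x_I=0$, reversing the sign of $d_I$ leaves the retained set unchanged. Row $I$ is then zero off the diagonal and nonnegative on it. If $x_I\ne0$, the error in coordinate $I$ tends to $d_I$ in mean square as $\lambda\to\infty$. Up to an error tending to zero, $R_s$ is therefore diagonal and nonnegative, with entry one wherever $x_I\ne0$.

Apply Lemma 2 to each interior knot and to disjoint triples of levels with $2^j\le N/(Ck)$. In every basis, this gives at least $ck\log(N/k)$ distinct nodes whose extents contain a knot and for which $|x_I|\ge c\lambda2^{j/2}$.

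Let $V$ be spanned by the indicators of the dyadic blocks of length $2^i$, $0\le i\le J$, that lie within $C_32^i$ of a knot. Then $\dim V\le Ck\log(eN/k)$. By (1), replacing one of the wavelets just found by its means on blocks of length $\max(1,2^{j-r})$ changes it by at most $1/2$, for a large constant $r$. For large $C_3$, the result lies in $V$. Each such wavelet thus has at least $3/4$ of its energy in $V$. Hence $\operatorname{tr}\Pi R_s\ge ck\log(N/k)-o(1)$ for every $s$, and (12) proves the first claim.

For ordinary thresholding, $R_s$ is exactly diagonal. By Gaussian integration by parts, each entry is at least the probability that the noisy coefficient exceeds its threshold in magnitude. This probability is at least $1/2$ when $|x_I|\ge\sigma\sqrt{2\log N}$. For $\lambda\ge\sigma$, that inequality holds at all the nodes above with $2^j\ge C\log N$. Since $k\le\sqrt N$, there are still at least $ck\log(N/k)$ such nodes, and (12) applies again. ∎

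## 7. REFERENCES

[1] L. Birgé and P. Massart. Gaussian model selection. *J. Eur. Math. Soc.*, 3:203–268, 2001.

[2] T. T. Cai and B. W. Silverman. Incorporating information on neighbouring coefficients into wavelet estimation. *Sankhyā Ser. B*, 63:127–148, 2001.

[3] S. Chatterjee and S. Goswami. Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Ann. Statist.*, 49, 2021. arXiv:1911.11562.

[4] C. K. Chui and X. Shi. $n\times$ oversampling preserves any tight affine frame for odd $n$. *Proc. Amer. Math. Soc.*, 121:511–517, 1994.

[5] R. R. Coifman and D. L. Donoho. Translation-invariant de-noising. In *Wavelets and Statistics*, Lecture Notes in Statistics 103, pages 125–150. Springer, 1995.

[6] I. Daubechies. *Ten Lectures on Wavelets*, Chapters 5–7. SIAM, 1992.

[7] D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455, 1994.

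[8] P. L. Dragotti and M. Vetterli. Wavelet footprints: Theory, algorithms, and applications. *IEEE Trans. Signal Proc.*, 51(5):1306–1323, 2003.

[9] A. K. Fletcher, K. Ramchandran, and V. K Goyal. Wavelet denoising by recursive cycle spinning. In *Proc. IEEE Int. Conf. Image Proc.*, 2002.

[10] M. Frazier and B. Jawerth. A discrete transform and decompositions of distribution spaces. *J. Funct. Anal.*, 93:34–170, 1990.

[11] C. Gao, F. Han, and C.-H. Zhang. On estimation of isotonic piecewise constant signals. *Ann. Statist.*, 48, 2020. Numbering as in arXiv:1705.06386, version of July 2018.

[12] A. Guntuboyina, D. Lieu, S. Chatterjee, and B. Sen. Adaptive risk bounds in univariate total variation denoising and trend filtering. *Ann. Statist.*, 48, 2020. arXiv:1702.05113.

[13] S. Jaffard. Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 7:461–476, 1990.

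[14] U. S. Kamilov, E. Bostan, and M. Unser. Variational justification of cycle spinning for wavelet-based solutions of inverse problems. *IEEE Sig. Proc. Lett.*, 21(11):1326–1330, 2014.

[15] T. Mei. BMO is the intersection of two translates of dyadic BMO. *C. R. Math. Acad. Sci. Paris*, 336:1003–1006, 2003.

[16] Y. Shen, Q. Han, and F. Han. On a phase transition in general order spline regression. *IEEE Trans. Inform. Th.*, 68, 2022. Numbering as in arXiv:2004.10922, version of May 2020.
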